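# Tracking the Best Bid/Daily Budget Algorithm under a Hard Shared Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser sets a bid and a daily budget for each of $N$ campaigns on each of $T$ days, and the daily budgets must always respect a common spending plan. Learning algorithms for this task rely on a model of the campaigns, which may be wrong or become obsolete. We show that a large portfolio can select and replace its learning algorithm online. Given $M$ black-box candidates, our policy never violates the plan. With high probability, for every partition $\mathcal P$ of the horizon into intervals, its regret against the daily optimum is
$$\tilde O\Big(\sum_{J\in\mathcal P}\big(R^*(J)+N\sqrt{|J|}\big)+MT\Big).$$
Here $R^*(J)$ is the smallest regret guarantee of a candidate restarted on $J$. A guarantee must be additive over campaigns and hold for all subsets of campaigns and days and all spending plans, but it need not be known. We assume that campaigns can be paused, that budgets and revenues are bounded, that expected revenue is at most proportional to the budget, and that the market does not react to the policy. The market may otherwise change arbitrarily. The last term is dominated once $N\ge M\sqrt T$, and we give instances on which each of the two extra terms is necessary up to logarithmic factors. In particular, $\sqrt T$ campaigns suffice to adapt, at a polylogarithmic price, both to unknown change points and to a smoothness of bounded order that is unknown and varies over time. The key fact is that a random group of campaigns, re-optimized within the money it already holds, recovers its proportional share of the regret of the whole portfolio.

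## 1. Introduction

A pay-per-click advertiser controls each campaign through a bid and a daily budget. Large advertisers run thousands of campaigns and pay for them out of one daily amount. They learn how the campaigns respond only by running them, at the rate of one report per campaign per day.

Nuara, Trovò, Gatti and Restelli [1] cast this task as a combinatorial semi-bandit with a multiple-choice knapsack constraint. Their experiments are largely about choices that their theory takes as given: the response model, the exploration rule and the discretization. In their deployment, human specialists decided how long old data should be kept. They close by asking for a discretization that adapts to the difficulty of the instance, and for algorithms that handle seasonality and sudden changes.

Both questions are cases of a more general one. *Can the advertiser do nearly as well as someone who knows which algorithm to run, and when to restart or replace it?* For a single bandit the answer is no, even when nothing changes over time (Section 2.3). A portfolio offers room for pilot experiments, but the shared budget stands in the way. Any money a pilot receives is taken from other campaigns. Moreover, the regret may lie entirely in how the money is divided, in which case no test on a single campaign at its current budget reveals it. We show that the answer is nevertheless yes.

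### 1.1. Previous Results on Bid and Daily Budget Optimization

The bounds stated in [1] have order $N\sqrt T$ up to logarithmic factors. They concern stationary campaigns drawn from Gaussian processes with a known squared exponential kernel. Later work studies budgets shared among platforms [2], per-channel budgets under a return-on-investment constraint [3], general resource allocation [4], and allocation with censored feedback [5]. Each work fixes a response model and designs an algorithm for it. We know of no guarantee for selecting among black-box algorithms under a hard daily budget at a polylogarithmic price, even in a stationary market.

### 1.2. Original Contributions

All results concern the bounded, non-reactive model of Section 2.

- **Tracking.** Our policy competes with the best sequence of candidates, each restarted at the best time (Theorem 1). A candidate is measured by a guarantee that is additive over campaigns and holds on all sub-portfolios (Definition 1). The multiplicative overhead is polylogarithmic, also in $M$. The additive term $\tilde O(MT)$ does not grow with the number of switches.
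- **Auditing.** At a total cost of $\tilde O(MT)$, we estimate the regret of an arbitrary allocation rule on every dyadic window of days (Theorem 2). With high probability, the estimates are valid lower bounds even if every candidate is misspecified.
- **Unknown smoothness and unknown changes.** For Hölder versions of both response models of [1], we obtain the rate of a learner who is told the change points and the smoothness of each period, up to logarithmic factors and an additive $\tilde O(T)$ (Theorem 4). Only an upper bound on the order of smoothness is needed.
- **Lower bounds.** The term $N\sum_J\sqrt{|J|}$ is necessary when reports may be correlated across campaigns. The term $MT$ is necessary in the range of $M$ and $N$ given in Theorem 5.

The logarithmic factors are large. Our results concern rates, and we report no experiments.

### 1.3. Structure of the Paper

Section 2 defines the problem and the benchmark. Section 3 presents the policy, Section 4 states its guarantees, and Section 5 concludes. All proofs are in Appendix A.

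## 2. Problem Formulation

### 2.1. Optimization Problem Formulation

There are campaigns $j\in[N]$ and days $t\in[T]$. An *arm* is a bid/daily budget pair $(x,y)\in X\times Y$, where $0\in Y\subseteq[0,1]$. Its expected revenue in campaign $j$ on day $t$ satisfies
$$0\le f_{j,t}(x,y)\le y. \tag{1}$$
This is a choice of units whenever the revenue per unit of money is bounded, as it is in the factorized model of [1]. Unlike [1], we have no day-dependent ranges for single campaigns, so any campaign can be paused.

A *superarm* $\mathbf a$ for $S\subseteq[N]$ assigns an arm $a_j=(x_j,y_j)$ to each $j\in S$. We write
$$V_t(S,\mathbf a)=\sum_{j\in S}f_{j,t}(a_j),\qquad 
\mathrm{OPT}_t(S,b)=\sup\Big\{V_t(S,\mathbf a):\sum_{j\in S}y_j\le b\Big\}.$$
The spending plan is a sequence $B_t\in[0,N]$. A superarm for $[N]$ is *feasible* on day $t$ if $\sum_j y_j\le B_t$. Its *regret* on that day is $\mathrm{OPT}_t([N],B_t)-V_t([N],\mathbf a)\in[0,N]$. The *null superarm* has all budgets equal to zero.

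### 2.2. Learning Problem Formulation

The functions $f_{j,t}$ and the plan are arbitrary but fixed in advance. On day $t$, the learner sees $B_t$, plays a feasible superarm and receives one report per campaign.

The report of campaign $j$ is a function of $(j,t,a_j,\omega_t)$, where $\omega_1,\dots,\omega_T$ are independent random variables. It contains a realized revenue in $[0,1]$ with mean $f_{j,t}(a_j)$, and possibly other data. Reports of the same day may be correlated. The pseudo-regret $\mathcal R_T$ is the sum of the daily regrets of the superarms played.

We are given $M$ *candidate* algorithms. A *copy* of a candidate is created for a set $S$ with a fresh random seed. Given its history, the date and a budget $b$, it proposes a superarm for $S$ that uses at most $b$. Its history grows only on days when its proposal is played.

Fix $\delta\in(0,1)$ and put $L=\lceil 320+6\ln(NMT/\delta)\rceil$. The notation $\tilde O$ hides powers of $L$.

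**Definition 1 (Benchmark).** A vector $\rho\in\mathbb R_+^N$ is a *guarantee* of a candidate on an interval $J$ if the following holds. For every $S\subseteq[N]$, every set of days $\mathcal T\subseteq J$ and all fixed budgets $(b_t)$, a fresh copy played on the days in $\mathcal T$ satisfies
$$\sum_{t\in\mathcal T}\big[\mathrm{OPT}_t(S,b_t)-V_t(S,\mathbf a_t)\big]\le\sum_{j\in S}\min\{\rho_j,|\mathcal T|\}$$
with probability at least $1-e^{-L}$. We let $R^*(J)$ be the minimum of $\sum_j\rho_j$ over all candidates and all their guarantees on $J$.

We may take $\rho_j\le|J|$, so the minimum is over a nonempty compact set. Moreover, $R^*(J)\le N|J|$, and $R^*(I)\le R^*(J)$ whenever $I\subseteq J$.

A guarantee refers to the actual market, and the learner never sees it. Optimistic algorithms with valid confidence bounds have guarantees of this form, with $\rho_j$ bounding the sum of the confidence widths of campaign $j$. Any bound of the form $|S|\rho$ also qualifies. Nothing is required of the candidates that do not attain the minimum.

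### 2.3. Previous Results on Related Learning Problems

Corralling [6] and regret balancing [7] combine bandit algorithms. They lose polynomial factors when the best guarantee is unknown, and for a single bandit such a loss is unavoidable. This has been proved for Hölder smoothness [8, 9], kernel regularity [10] and nested policy classes [11]. A kernel can be learned from offline tasks under structural assumptions [12]. We use no offline data and no parameter shared by the campaigns.

Unknown changes can be handled for finitely many arms [13] and for Lipschitz bandits [14]. The closest general result is the reduction of Wei and Luo [15], which tests and restarts a base algorithm at several time scales. It needs a known regret bound and optimistic value estimates from that algorithm. Our reduction needs neither and also selects the algorithm, but it is informative only when there are many campaigns.

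Several ingredients come from earlier work:

- Lemma 2 combines the small duality gap of separable problems [16] with sampling of the dual, as in online linear programming [17, 18].
- Giving experimental groups separate budgets is the idea of budget-split designs [19].
- The dyadic windows follow [20].
- Our layers resemble multilevel Monte Carlo [21], and our schedule resembles universal restart sequences [22].

## 3. Proposed Method

Both of the main subroutines hand money to groups of campaigns in the same way. For a feasible superarm $\mathbf a$ on day $t$, the *share* of a group $S$ is
$$s_t(S,\mathbf a)=\sum_{j\in S}\Big(y_j+\frac{B_t-\sum_{i}y_i}{N}\Big).$$
This is the money that $S$ already holds, plus its part of the unused budget. If disjoint groups each stay within their share and all other campaigns follow $\mathbf a$, the result is feasible. The *gap* of $S$ is
$$\Gamma_t(S,\mathbf a)=\mathrm{OPT}_t\big(S,s_t(S,\mathbf a)\big)-V_t(S,\mathbf a)\ge0 .$$

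Suppose that $S$ contains each campaign independently with probability $p$. Lemma 2 shows that its gap equals $p$ times the regret of $\mathbf a$, up to a constant factor and an additive $O(L)$. By contrast, the optimum of $S$ under the proportional budget $pB_t$ can fluctuate by order $\sqrt{pN}$.

### 3.1. The Main Algorithm

Let $H=\lfloor\log_2T\rfloor+1$ and $q=1/(2H)\ge 1/L$. A *window* of scale $h\in\{0,\dots,H-1\}$ is an interval $\{i2^h+1,\dots,(i+1)2^h\}\subseteq[T]$. Every window has its own run of Audit.

**Algorithm 1 (AdAudit).** On each day $t$:

1. Obtain a feasible *incumbent* superarm $\mathbf a_t$ from Schedule.
2. Independently draw the *type* of the day. It is a deployment day with probability $1/2$, and an audit day of scale $h$ with probability $q$ for each $h$.
3. On a deployment day, play $\mathbf a_t$. All subroutines see the reports.
4. On an audit day of scale $h$, play $\mathbf a_t$ as modified by the audit of the current window of scale $h$, if there is one. Only that audit sees the reports.
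5. Every window $I$ that ends today publishes an estimate $D(I)$.

We write $\Delta(I)$ for the total regret of the incumbents over all days of an interval $I$, whether or not they were played.

### 3.2. Audit Subroutine

For a window $I$, set
$$\theta=L^3|I|,\qquad p_u=2^{-u}\min\Big\{\frac1{2M},\frac{\sqrt{|I|}}N\Big\}\quad(u=0,\dots,\lceil\log_2N\rceil).$$
At the start of $I$, each campaign independently joins at most one group. It joins $S_{i,u}$ with probability $p_u$, for each candidate $i$ and each $u$. These probabilities sum to at most one.

The group $S_{i,u}$ receives a fresh copy of candidate $i$. Each day, the copy makes a proposal for the budget $s_t(S_{i,u},\mathbf a_t)$. On the audit days of $I$, these proposals replace the incumbent arms.

The daily *score* of a group is its realized revenue multiplied by
$$q^{-1}\,\mathbf 1\{\text{audit day of }I\}-2\cdot\mathbf 1\{\text{deployment day}\}.$$
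This is an unbiased estimate of the *gain* of the proposal, that is, its expected revenue minus that of the incumbent on the same group.

Let $\hat G$ be the cumulative score of a group. The group is *dropped* as soon as $\hat G<-5\theta$. It then follows the incumbent, and its later gains and scores are zero. At the end of $I$, the audit publishes
$$D(I)=\max_{i,u}\frac{(\hat G_{i,u}-2\theta)_+}{2p_u}.$$

### 3.3. Deploy Subroutine

Deploy$(U)$ tries to keep its regret below a tolerance $U$. Trying the candidates one after another on the whole portfolio would cost a factor $M$. Instead, they work side by side on random groups. The groups take their budgets from a less accurate allocation, which is built in the same way and played less often.

There are layers $k=0,\dots,K$, where $K=\lceil\log_2T\rceil$. Each day, the layers compute feasible superarms in the order $\mathbf a^K_t,\dots,\mathbf a^0_t$, where $\mathbf a^K_t$ is null. One layer is then drawn to supply the incumbent. Layer $k<K$ is drawn with probability $\pi_k=2^{-k-1}$, and layer $K$ with probability $\pi_K=2^{-K}$. A layer is *played* if it is drawn on a deployment day, which has probability $q_k=\pi_k/2$.

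A layer $k<K$ uses the threshold $\theta_k=2^kU/(10ML^2)$ and works as follows.

1. At the start, each campaign joins one of $M$ groups, uniformly and independently. Candidate $g$ holds group $g$.
2. Each day, the copy holding a group $S$ makes a proposal for the budget $s_t(S,\mathbf a^{k+1}_t)$. Together, the proposals form $\mathbf a_t^k$. The copies receive reports only when layer $k$ is played.
3. The daily score of a group is its realized revenue multiplied by
$$q_k^{-1}\mathbf 1\{k\text{ is played}\}-q_{k+1}^{-1}\mathbf 1\{k+1\text{ is played}\}.$$
Let $\hat G_g(I)$ be the total score of group $g$ over an interval $I$.
4. The *tenure* of a copy is the interval during which it has held its group. A candidate *fails* at the end of a day if one of its copies, on a group $g$ with tenure $I$, has
$$\hat G_g(I)<\max_{g'}\hat G_{g'}(I)-5\theta_k.$$
5. Failing candidates are dismissed from the layer one at a time, except that the last remaining candidate is always kept. The groups of a dismissed candidate are reassigned one by one to a remaining candidate that holds the fewest groups. Fresh copies start on them the next day.

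### 3.4. Schedule Subroutine

For an interval $I$, define
$$W(I)=\frac1L\sum_{\text{windows }I'\subseteq I}D(I').$$
The procedure Schedule$(-1)$ always outputs the null superarm. For $r\ge0$, Schedule$(r)$ repeats two phases of *level* $r$, in this order.

- **Wait.** Run a fresh Schedule$(r-1)$ until the days $I$ of this phase satisfy $W(I)>8L^2\,2^r$.
- **Trial.** Run a fresh Deploy$(2^r)$ until the days $I$ of this phase satisfy $W(I)>2^r$.

The tests are made at the end of each day. If several are met, the phase of highest level ends, and the phases nested in it are abandoned. Algorithm 1 calls Schedule$(\bar r)$ with $\bar r=\lceil\log_2(NT)\rceil$.

Thus an expensive trial starts only after the audits have certified that cheaper ones have lost much more than its tolerance.

## 4. Regret Analysis

The analysis uses the following quantity, which is monotone under inclusion of intervals:
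$$Z(J)=L\,R^*(J)+L^3\big(N\sqrt{|J|}+M|J|\big).$$

### 4.1. Arbitrary Candidates

**Theorem 1.** *In the model of Section 2, AdAudit plays a feasible superarm every day. With probability at least $1-\delta$, simultaneously for all partitions $\mathcal P$ of $[T]$ into intervals,*
$$\mathcal R_T\le1301\Big[L^6\sum_{J\in\mathcal P}R^*(J)+L^8\Big(N\sum_{J\in\mathcal P}\sqrt{|J|}+MT\Big)\Big].$$

If $N\ge M\sqrt T$, the term $MT$ is at most $N\sum_J\sqrt{|J|}$. For $\mathcal P=\{[T]\}$, the theorem is an oracle inequality for model selection. For $M=1$, it turns any algorithm with a guarantee in stationary markets into one for changing markets. The proof rests on the next two results.

**Theorem 2.** *Let the incumbents in Algorithm 1 come from any rule that uses only its own randomness, the plan, past day types, past deployment reports and published estimates. With probability at least $1-\delta$, every window $I$ satisfies*
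$$D(I)\le\Delta(I)\le4D(I)+128Z(I),$$
*and $\mathcal R_T\le\Delta([T])+8L^5MT$.*

**Theorem 3.** *With probability at least $1-\delta$, the following holds for every interval $J$ and every $U\in\{1,2,4,\dots,2^{\bar r}\}$ with $U\ge10L^2Z(J)$. An uninterrupted run of Deploy$(U)$ started on the first day of $J$ has $\Delta(J)\le U$.*

### 4.2. Unfactorized and Factorized Models

Let $X=Y=[0,1]$. We describe the two models of [1] by their *components*, which are functions from $[0,1]^d$ to $[0,1]$.

- **Unfactorized model** ($d=2$). The only component is $f_{j,t}$.
- **Factorized model** ($d=1$). Here $f_{j,t}(x,y)=v_{j,t}\min\{n_{j,t}(x),\,y\,e_{j,t}(x)\}$, and the components are $v_{j,t}$, $n_{j,t}$ and $e_{j,t}$. Whenever $y>0$, the report contains an unbiased observation in $[0,1]$ of each component at the chosen bid.

A function is *$(\alpha,C)$-smooth* if, on every cube of side $w$, it is uniformly within $Cw^\alpha$ of a polynomial of degree less than $\alpha$. Hölder functions of order $\alpha$ have this property by Taylor's theorem.

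**Theorem 4.** *Fix $\bar\alpha>0$ and one of the two models. There are $O(L^2)$ candidates with which AdAudit has the following property. Suppose that, on each interval $J$ of some partition $\mathcal P$, every component of every campaign stays uniformly within $\nu_J$ of its own fixed $(\alpha_J,C_J)$-smooth function, where $0<\alpha_J\le\bar\alpha$ and $C_J\ge1$. Then, with probability at least $1-\delta$,*
$$\mathcal R_T=\tilde O\Big(N\sum_{J\in\mathcal P}\Big[C_J^{\frac d{2\alpha_J+d}}\,|J|^{\frac{\alpha_J+d}{2\alpha_J+d}}+\nu_J|J|\Big]+T\Big).$$
*The hidden constant depends only on $\bar\alpha$. The policy knows none of $\mathcal P$, $\alpha_J$, $C_J$ and $\nu_J$.*

The exponent $\frac{\alpha+d}{2\alpha+d}$ is the minimax exponent of one stationary bandit with *known* smoothness [23]. Suppose that $N\ge\sqrt T$ and that all components are $(\alpha,C)$-smooth on every day, for a constant $C$. The same policy then gives both of the following bounds.

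- With $P$ stationary periods, concavity gives regret $\tilde O\big(NP^{\frac\alpha{2\alpha+d}}T^{\frac{\alpha+d}{2\alpha+d}}\big)$.
- Suppose that the largest daily changes of a component sum to at most $\nu$. Intervals of length about $\min\{T,(T/\nu)^{\frac{2\alpha+d}{3\alpha+d}}\}$ give regret $\tilde O\big(NT^{\frac{\alpha+d}{2\alpha+d}}+N\nu^{\frac\alpha{3\alpha+d}}T^{\frac{2\alpha+d}{3\alpha+d}}\big)$.

### 4.3. Lower Bounds

**Theorem 5.**

*(a) There are two candidates with the following property. For every partition $\mathcal P$ and every policy, some instance has $R^*(J)=0$ for all $J\in\mathcal P$ and*
$$\mathbb E\,\mathcal R_T\ge\frac N{16}\sum_{J\in\mathcal P}\sqrt{|J|}.$$

*(b) Let $T\ge4$ and $1\le\gamma\le M\le N\le M\sqrt T/\gamma^2$. There are $M$ candidates such that, for every policy, some stationary instance has*
$$R^*([T])+N\sqrt T\le\frac{3MT}{\gamma^2}\qquad\text{and}\qquad\mathbb E\,\mathcal R_T\ge\frac{MT}{32\gamma}.$$

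Part (a) uses reports that are correlated across campaigns. In part (b), the regret exceeds $R^*([T])+N\sqrt T$ by a factor of order $\gamma$. Taking $\gamma$ to be a large power of $L$ shows that, in this range, the term $MT$ cannot be reduced by more than logarithmic factors.

## 5. Conclusions and Future Works

Under a hard daily budget, a portfolio of at least $M\sqrt T$ campaigns can match the guarantees of the best sequence of $M$ algorithms, up to logarithmic factors and a square-root cost per campaign and period. In the model of Section 2, this answers both closing questions of [1] for large portfolios.

Several questions remain. The logarithmic factors must be reduced before the method is practical. We do not determine the best overhead under a binding budget when $N<M\sqrt T$. Theorem 1 bounds the total regret, and not the regret on each interval separately. Finally, competitors who react to the advertiser are outside our model.

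## References

[1] A. Nuara, F. Trovò, N. Gatti, M. Restelli. Online joint bid/daily budget optimization of Internet advertising campaigns. arXiv:2003.01452, 2020.

[2] V. Avadhanula, R. Colini-Baldeschi, S. Leonardi, K. A. Sankararaman, O. Schrijvers. Stochastic bandits for multi-platform budget optimization in online advertising. arXiv:2103.10246, 2021.

[3] Y. Deng, N. Golrezaei, P. Jaillet, J. C. N. Liang, V. Mirrokni. Multi-channel autobidding with budget and ROI constraints. arXiv:2302.01523, 2023.

[4] J. Zuo, C. Joe-Wong. Combinatorial multi-armed bandits for resource allocation. arXiv:2105.04373, 2021.

[5] F. Bachoc, N. Cesa-Bianchi, T. Cesari, R. Colomboni. Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844, 2025.

[6] A. Agarwal, H. Luo, B. Neyshabur, R. E. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

[7] A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. Preprint, 2020.

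[8] A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT, 2018.

[9] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.

[10] Y. Liu, A. Singh. Adaptation to misspecified kernel regularity in kernelised bandits. AISTATS, 2023.

[11] T. V. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.

[12] P. Kassraie, J. Rothfuss, A. Krause. Meta-learning hypothesis spaces for sequential decision-making. ICML, 2022.

[13] P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.

[14] N. Nguyen, S. Gaucher, C. Vernade. Non-stationary Lipschitz bandits. arXiv:2505.18871, 2025.

[15] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.

[16] J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization. Mathematics of Operations Research, 1976.

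[17] N. R. Devanur, T. P. Hayes. The adwords problem: online keyword matching with budgeted bidders under random permutations. EC, 2009.

[18] S. Agrawal, Z. Wang, Y. Ye. A dynamic near-optimal algorithm for online linear programming. Operations Research, 2014.

[19] M. Liu, J. Mao, K. Kang. Trustworthy and powerful online marketplace experimentation with budget-split design. KDD, 2021.

[20] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.

[21] M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[22] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Information Processing Letters, 1993.

[23] Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: generalization to Hölder space. AISTATS, 2021.

[24] D. A. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

[25] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.

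[26] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

## Appendix A. Proofs

**Lemma 1.** *Each of the following holds with probability at least $1-2e^{-L}$.*

*(a) If $X_1,\dots,X_n$ are martingale differences with $|X_t|\le c$, then $|\sum X_t|\le c\sqrt{2nL}$.*

*(b) If, in addition, their conditional variances sum to at most $v$, then $|\sum X_t|\le\sqrt{2vL}+cL$.*

*(c) If $X_t\in[0,c]$ are adapted and have conditional means $\mu_t$, then $\sum X_t\le2\sum\mu_t+cL$ and $\sum\mu_t\le2\sum X_t+2cL$.*

*Proof.* Parts (a) and (b) are the inequalities of Azuma and Freedman [24]. For (c), convexity bounds the conditional means of $e^{X_t/c}$ and $e^{-X_t/c}$ by $e^{2\mu_t/c}$ and $e^{-\mu_t/(2c)}$, respectively. Apply Markov's inequality to the two resulting supermartingales. ∎

**Lemma 2 (Sampling the regret).** *Fix a day and a feasible superarm $\mathbf a$ with regret $\Delta$. Let $S$ contain each campaign independently with probability $p$. With probability at least $1-2(N+1)e^{-L}$,*
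$$|\Gamma(S,\mathbf a)-p\Delta|\le\eta\,p\Delta+4L/\eta\qquad\text{for all }\eta\in(0,1].$$

*Proof.* We omit the day from the notation. Let $s_j\in[y_j,2]$ be the share of $\{j\}$. For $\lambda\in\Lambda=\{0,1/N,\dots,1\}$, define
$$\psi_j(\lambda)=\sup_{(x,y)}\{f_j(x,y)-\lambda y\},\qquad h_j(\lambda)=\psi_j(\lambda)+\lambda s_j-f_j(a_j),$$
and let $h_A=\sum_{j\in A}h_j$. The function $\psi_j$ is $1$-Lipschitz, and (1) gives $0\le\psi_j(\lambda)\le1-\lambda$. Since also $\psi_j(\lambda)\ge f_j(a_j)-\lambda y_j$, we have $0\le h_j\le2$.

We claim that every $A\subseteq[N]$ satisfies
$$\min_\Lambda h_A-3\le\Gamma(A,\mathbf a)\le\min_\Lambda h_A. \tag{2}$$
The upper bound is weak duality. For the lower bound, let $b=\sum_{j\in A}s_j$. For each $\lambda\in\Lambda$, choose arms $a_j^\lambda$ that attain $\psi_j(\lambda)$ within $1/N$, with zero budgets when $\lambda=1$. If $\mathbf a^0$ fits in $b$, then $\Gamma(A,\mathbf a)\ge h_A(0)-1$.

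Otherwise there are consecutive points $\lambda<\lambda'$ of $\Lambda$ such that $\mathbf a^{\lambda'}$ fits in $b$ and $\mathbf a^\lambda$ does not. Switch the campaigns from $\mathbf a^{\lambda'}$ to $\mathbf a^\lambda$ one by one, and stop just before $b$ is exceeded. The resulting superarm uses more than $b-1$, and each of its arms satisfies $f_j(x,y)-\lambda y\ge\psi_j(\lambda)-2/N$. Its value is therefore at least $\sum_{j\in A}\psi_j(\lambda)+\lambda b-3$. This proves (2).

Now let $\mu_\lambda=p\,h_{[N]}(\lambda)$. Since $\Gamma([N],\mathbf a)=\Delta$, (2) gives $p\Delta\le\min_\Lambda\mu_\lambda\le p\Delta+3$. The sum $h_S(\lambda)$ has mean $\mu_\lambda$. Its terms lie in $[0,2]$, so its variance is at most $2\mu_\lambda$. By Lemma 1(b) and a union bound over $\Lambda$,
$$|h_S(\lambda)-\mu_\lambda|\le2\sqrt{\mu_\lambda L}+2L\le\eta\mu_\lambda+3L/\eta$$
for all $\lambda$ and $\eta$. Take minima over $\Lambda$, apply (2) to $S$, and use $L\ge6$. ∎

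**The good event.** The proofs of Theorems 2 and 3 invoke Lemmas 1 and 2 and Definition 1 fewer than $100(NMT)^5$ times in total. This count includes all windows, starting days, tolerances, layers, groups and subintervals. Each invocation fails with probability at most $4Ne^{-L}$. By the choice of $L$, they all hold on one event of probability at least $1-\delta$, and we work on that event.

### Proof of Theorem 2

Fix a window $I$.

*Independence.* Condition on the types of all days. The incumbents during $I$ do not depend on the groups of $I$, on the seeds of their copies, or on the variables $\omega_t$ of the audit days of $I$. Indeed, these reach the incumbent rule only through $D(I)$, which is published when $I$ ends.

Condition on all the other randomness. The incumbents during $I$ are then fixed, while the groups keep their original distribution. If we also condition on the groups, each copy faces a fixed set of days and fixed budgets. Definition 1 therefore applies to it. Dropping a group only truncates the run, and daily regrets are nonnegative.

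*Bounds for every group.* Consider a group $S$ with inclusion probability $p$ and size $n$. By Lemma 1(c),
$$n\le2\sqrt{|I|}+L\le2L\sqrt{|I|}.$$
Let $\Gamma=\sum_{t\in I}\Gamma_t(S,\mathbf a_t)$. Summing Lemma 2 over the days, with $\eta=1/2$, gives
$$\tfrac12p\Delta(I)-\theta\le\Gamma\le2p\Delta(I)+\theta. \tag{3}$$

Let $g_t\in[-n,n]$ be the gain of the group on day $t$, and let $G$ be the cumulative gain. The gain is determined before the type of the day is drawn. In the chronological filtration, the score minus the gain is thus a martingale difference bounded by $2nL$. By Lemma 1(a), at the end of each day of $I$,
$$|\hat G-G|\le2nL\sqrt{2|I|L}\le4\sqrt2\,L^{5/2}|I|\le\theta. \tag{4}$$

*The estimate is a lower bound.* We have $g_t\le\Gamma_t(S,\mathbf a_t)$ on every day, also after the group is dropped. By (3) and (4), the final score satisfies $\hat G\le2p\Delta(I)+2\theta$. Hence $D(I)\le\Delta(I)$.

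*The estimate is large enough.* Take a candidate $i$ and a guarantee $\rho\in[0,|I|]^N$ that attain $R^*(I)$. Let $p=p_u$ be the largest inclusion probability with $4LpR^*(I)\le\theta$. It exists because the smallest one is at most $1/N$ and $R^*(I)\le N|I|$. By maximality,
$$\theta/p\le\max\{\theta/p_0,\ 8LR^*(I)\}\le8Z(I). \tag{5}$$

Consider $S=S_{i,u}$. By Definition 1 and Lemma 1(c), the regret of its copy on the days when it is played is at most
$$\sum_{j\in S}\rho_j\le2pR^*(I)+L|I|.$$
Let $r_t\in[0,n]$ be the regret of its proposal on day $t$, played or not, and set $r_t=0$ after a drop. Applying Lemma 1(c) to $r_t\mathbf 1\{\text{audit day of }I\}$ gives
$$\sum_{t\in I}r_t\le\frac{2}{q}\big(2pR^*(I)+L|I|+nL\big)\le4LpR^*(I)+6L^2|I|+2L^3\le4\theta.$$

Until the group is dropped, $g_t=\Gamma_t(S,\mathbf a_t)-r_t\ge-r_t$. By (4), $\hat G\ge-5\theta$ at all times, so the group is never dropped. At the end of $I$,
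$$\hat G\ge\Gamma-5\theta\ge\tfrac12p\Delta(I)-6\theta.$$
Thus $D(I)\ge\Delta(I)/4-4\theta/p$, and (5) yields $\Delta(I)\le4D(I)+128Z(I)$.

*The cost of auditing.* Before its last active day, every group has $\hat G\ge-5\theta$. By (4), its final gain satisfies $G\ge-6\theta-n\ge-7\theta$.

The group adds $-\sum_tg_t\mathbf 1\{\text{audit day of }I\}$ to the regret actually incurred. By Lemma 1(a), this is at most $-qG+n\sqrt{2|I|L}\le8\theta$. Each window has at most $ML$ groups, and the lengths of all windows sum to at most $LT$. The total cost is therefore at most $8L^5MT$. ∎

### Proof of Theorem 3

For each starting day and tolerance, consider the run of Deploy that is never interrupted. It uses its own randomness, the day types and the variables $\omega_t$. Every actual trial is a prefix of such a run.

Fix $J$ and $U\ge10L^2Z(J)$. Then $M\theta_0\ge Z(J)$, that is,
$$\theta_k\ge2^k\Big(\frac{LR^*(J)}M+\frac{L^3N\sqrt{|J|}}M+L^3|J|\Big). \tag{6}$$
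Let $\Delta_k(I)$ be the regret of the superarms $\mathbf a_t^k$ over all days of $I$. We prove by downward induction on $k$ that
$$\Delta_k(J)\le10ML\theta_k=2^kU/L. \tag{7}$$
For $k=K$, this holds because $2^K\ge T$ and $U/L\ge N$.

Let $k<K$, and assume (7) for $k+1$. For $I\subseteq J$, put $\mu(I)=\Delta_{k+1}(I)/M$, so that $\mu(I)\le20L\theta_k$. For a group $S_g$ of layer $k$, let
$$G_g(I)=\sum_{t\in I}\big[V_t(S_g,\mathbf a^k_t)-V_t(S_g,\mathbf a^{k+1}_t)\big],\qquad\Gamma_g(I)=\sum_{t\in I}\Gamma_t(S_g,\mathbf a_t^{k+1}).$$
Fix a candidate that attains $R^*(J)$, with a guarantee $\rho\in[0,|J|]^N$, and call it *good*.

The layers above $k$ use neither the groups of layer $k$ nor the reports of the days when it is played. Condition on the day types, the layer draws, the randomness of the layers above $k$, and the variables $\omega_t$ of the days when those layers are played. This fixes the sequence $\mathbf a_t^{k+1}$, so Lemma 2 applies to the groups of layer $k$. Given also the groups and the past at its creation, each copy of layer $k$ faces fixed days and fixed budgets.

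By Lemma 1(c), each group has size at most $n=2N/M+L$ and satisfies $\sum_{j\in S_g}\rho_j\le2R^*(J)/M+L|J|$. We need three estimates, for all groups and all intervals $I\subseteq J$. The last step of each uses (6) and $L\ge320$.

1. *Sampling.* Lemma 2 with $\eta=1/(40L)$ gives
$$|\Gamma_g(I)-\mu(I)|\le\theta_k/2+160L^2|J|\le\theta_k.$$
2. *Noise.* In the chronological filtration, a daily score is unbiased for the daily gain. Its variance is at most $n^2(q_k^{-1}+q_{k+1}^{-1})\le12\cdot2^kn^2$, and it differs from its mean by at most $9\cdot2^kn$. Lemma 1(b) gives
$$|\hat G_g(I)-G_g(I)|\le10\cdot2^knL\sqrt{|J|}\le\theta_k.$$
3. *Learning.* Consider a copy of the good candidate. By Definition 1 and Lemma 1(c), its regret over all days of its tenure in $J$, played or not, is at most
$$\frac2{q_k}\Big(\frac{2R^*(J)}M+L|J|+nL\Big)\le\theta_k.$$

Since $G_g(I)\le\Gamma_g(I)$, every group satisfies
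$$\hat G_g(I)\le\mu(I)+2\theta_k.$$
A group held by the good candidate throughout $I$ satisfies
$$\hat G_g(I)\ge\mu(I)-3\theta_k.$$
Hence the good candidate never fails during $J$. It keeps its first group, so $\max_{g'}\hat G_{g'}(I)\ge\mu(I)-3\theta_k$ for every $I\subseteq J$. Since the good candidate remains, any other candidate is dismissed as soon as it fails.

Take any copy, on a group $g$. Let $I$ be the part of its tenure in $J$, and let $I^-$ be $I$ without its last day. If $I^-$ is nonempty, the copy passed its test on $I^-$. Thus $\hat G_g(I^-)\ge\mu(I^-)-8\theta_k$, and so $G_g(I^-)\ge\mu(I^-)-9\theta_k$. The last day adds at most $N/M+n\le\theta_k$ to $\mu-G_g$. Therefore
$$\mu(I)-G_g(I)\le10\theta_k.$$

The numbers of groups held by the remaining candidates always differ by at most one. A dismissal among $i$ candidates therefore creates at most $\lceil M/i\rceil$ copies. In total there are at most $M(2+\ln M)\le ML$ copies. The tenures on each group partition $J$, so
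$$\Delta_k(J)=\Delta_{k+1}(J)-\sum_gG_g(J)=\sum_{\text{copies}}\big[\mu(I)-G_g(I)\big]\le10ML\theta_k.$$
This proves (7).

Finally, the incumbent is $\mathbf a_t^k$ with probability $\pi_k$. Lemma 1(c) and (7) give
$$\Delta(J)\le2\sum_k\pi_k\Delta_k(J)+NL\le(K+2)\frac UL+NL\le U,$$
because $K+2\le L/2$ and $NL\le U/2$. ∎

### Proof of Theorem 1

Feasibility follows from the definition of the shares.

There are $H\le L/2$ scales, and every interval is a disjoint union of at most $2H$ windows. Theorem 2 therefore gives, for every interval $I$,
$$W(I)\le\Delta(I)\le4L\,W(I)+128L\,Z(I). \tag{8}$$
Moreover, the values of $W$ on disjoint subintervals of $I$ sum to at most $W(I)$. For any phase, the value of $W$ on the phase without its last day is at most its threshold, since otherwise the phase would have ended earlier.

*The structure of one interval.* Fix $\mathcal P$ and $J\in\mathcal P$. Let $r_J$ be the least $r\ge0$ with $2^r\ge\min\{10L^2Z(J),NT\}$. Then $r_J\le\bar r$ and $2^{r_J}\le20L^2Z(J)$. Call a trial *large* if its level is at least $r_J$. Every day of $J$ lies either in a large trial or in a wait of level $r_J$.

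Consider a large trial of level $r$ that starts in $J$. Its regret within $J$ is at most $2^r$. This follows from Theorem 3, applied to the rest of $J$, or is trivial if $2^r\ge NT$. By (8), its own test is never met during $J$. So it can end during $J$ only when a wait of higher level ends, and a trial of that higher level then follows. Likewise, when a wait of level $r_J$ ends or is abandoned, a large trial follows.

Consequently, $J$ consists of the following *pieces*, in this order:

- at most one piece of a large trial that started before $J$;
- at most one piece of a wait of level $r_J$;
- pieces of large trials with strictly increasing levels.

There are at most $\bar r+3\le L$ pieces. For a piece $Q$, let $Q^-$ be $Q$ without its last day. One day has regret at most $N\le Z(J)$, so (8) gives
$$\Delta(Q)\le4L\,W(Q^-)+129L\,Z(J). \tag{9}$$

*Waits.* The piece of the wait, if there is one, satisfies
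$$4L\,W(Q^-)\le4L\cdot8L^2\,2^{r_J}\le640L^5Z(J).$$

*Trials.* A trial of level $r$ may contribute pieces to several intervals of $\mathcal P$. Over all of them, the values $W(Q^-)$ sum to at most $2^r$.

The trial is immediately preceded by a wait of level $r$ that met its test. By (8), the regret of that wait exceeds $8L^2\,2^r$. Waits of the same level are disjoint, and there are at most $L$ levels. Hence
$$4L\sum_{\text{trial pieces}}W(Q^-)\le4L\cdot\frac{L\,\Delta([T])}{8L^2}=\frac{\Delta([T])}2.$$

Summing (9) over all pieces of all intervals gives
$$\Delta([T])\le\tfrac12\Delta([T])+(640L^5+129L^2)\sum_{J\in\mathcal P}Z(J).$$
Thus $\Delta([T])\le1300L^5\sum_JZ(J)$. By Theorem 2, the audits add at most $8L^5MT\le L^5\sum_JZ(J)$. Substituting the definition of $Z$ gives the stated bound. The good event does not depend on $\mathcal P$, so the bound holds for all partitions at once. ∎

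### Proof of Theorem 4

The candidates use the optimistic knapsack step of [1], local polynomial estimates as in [23], and a misspecification bonus as in [25]. Constants may depend on $\bar\alpha$.

There is one candidate for each pair of powers of two $m\in[1,2T]$ and $\varepsilon\in[1/(2T),1]$. It divides $[0,1]^d$ into $m^d$ cubes. For each campaign, component and cube, it runs ridge regression on the monomials of degree less than $\bar\alpha$ in the rescaled coordinates of the cube. The feature vector $\phi$ is scaled by a constant so that $\|\phi\|\le1$. After $n$ observations in the cube, let $A=\mathrm{Id}+\sum_{i\le n}\phi_i\phi_i^\top$, and let $\hat\beta$ be the ridge estimate.

Suppose that, throughout $J$, every component is within $\varepsilon$ of a fixed polynomial $\phi^\top\beta$ on each cube. This polynomial is bounded by $2$ on the cube, so $\|\beta\|=O(1)$. Write each observation as $\phi_i^\top\beta+\zeta_i+\xi_i$, where $|\zeta_i|\le\varepsilon$ and $\xi_i$ is centered noise. Then
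$$\phi^\top(\hat\beta-\beta)=\phi^\top A^{-1}\Big(\sum_i\phi_i\xi_i+\sum_i\phi_i\zeta_i-\beta\Big).$$

Theorem 1 of [26] states that, for predictable features and conditionally $1$-sub-Gaussian noise, with probability at least $1-\delta'$,
$$\Big\|\sum_{i\le n}\phi_i\xi_i\Big\|_{A^{-1}}^2\le2\ln\frac{\sqrt{\det A}}{\delta'}\qquad\text{for all }n.$$
We take $\delta'=e^{-L}/(3Nm^d)$. Since $\sum_i(\phi^\top A^{-1}\phi_i)^2\le\|\phi\|_{A^{-1}}^2$, the Cauchy–Schwarz inequality bounds the contribution of the $\zeta_i$ by $\varepsilon\sqrt n\,\|\phi\|_{A^{-1}}$. With probability at least $1-e^{-L}$, all predictions are therefore within
$$w=(c\sqrt L+\varepsilon\sqrt n)\,\|\phi\|_{A^{-1}}+\varepsilon$$
of the true values, for a suitable constant $c$.

The candidate adds $w$ to each prediction, clips the result to $[0,1]$, and substitutes it in the formula for the revenue. It proposes a superarm that maximizes the resulting total under its budget, up to an error of $|S|/T$. The revenue is nondecreasing and $1$-Lipschitz in each component. So the daily regret is at most $|S|/T$ plus twice the sum of the widths at the chosen arms. In the factorized model, arms with $y=0$ have no estimation error and are left out of this sum.

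By Lemma 11 of [26], the values $\|\phi_i\|^2_{A^{-1}}$, each taken before the corresponding update, sum to at most $2\ln\det A=O(L)$. The widths over $n$ visits to a cube thus sum to $O(L\sqrt n+\sqrt L\,\varepsilon n)$. Summing over the cubes gives a guarantee with the same value for every campaign:
$$\rho_j=O\big(L\sqrt{m^d|J|}+\sqrt L\,\varepsilon|J|\big).$$

For $J\in\mathcal P$, let $m_0=(C_J^2|J|)^{1/(2\alpha_J+d)}$. Take the least admissible $m\ge m_0$ and the least admissible $\varepsilon\ge C_Jm_0^{-\alpha_J}+\nu_J$. This gives
$$R^*(J)=\tilde O\Big(N\Big[C_J^{\frac d{2\alpha_J+d}}|J|^{\frac{\alpha_J+d}{2\alpha_J+d}}+\nu_J|J|\Big]\Big).$$
If no such $m$ or $\varepsilon$ exists, the bracket is at least $|J|$ and the bound is trivial. Now apply Theorem 1 with $M=O(L^2)$. The term $N\sqrt{|J|}$ is absorbed because the exponent of $|J|$ exceeds $1/2$. ∎

### Proof of Theorem 5

In both parts, $Y=[0,1]$ and $B_t=N$, so the regret is a sum of nonnegative terms, one per campaign and day. Reports contain only the revenue. We draw the instance at random, so it suffices to consider deterministic policies.

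*(a)* There are two bids. For each $J\in\mathcal P$, choose the better bid uniformly and independently, and put $\varepsilon=1/(8\sqrt{|J|})$. For $t\in J$, let $\omega_t=(\xi_1,\xi_2)$ consist of independent Bernoulli variables. Their means are $1/2+\varepsilon$ for the better bid and $1/2-\varepsilon$ for the other. In every campaign, the arm $(x,y)$ earns $y\xi_x$.

Candidate $i$ always bids $i$ and spends as much as it can. One of the two candidates has zero regret on $J$, so $R^*(J)=0$.

Reveal all past variables $\omega_t$ to the policy. The two hypotheses on $J$ have Kullback–Leibler divergence at most
$$4\varepsilon|J|\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le22\varepsilon^2|J|<\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. On each day, each campaign therefore uses the worse bid with probability at least $1/4$, and then loses at least $2\varepsilon$. The expected regret on $J$ is at least $N|J|\varepsilon/2=N\sqrt{|J|}/16$.

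*(b)* Put $z=\lceil MT/(\gamma^2N)\rceil$ and $\sigma=\lceil M/\gamma\rceil$. The assumptions give
$$z\le T,\qquad Nz\le2MT/\gamma^2,\qquad \sigma\le\min\{N,2M/\gamma\}.$$
There is a default bid, which earns $y/2$, and there are $M$ families of $z$ further bids each. Choose one family and $\sigma$ *special* campaigns uniformly at random. In each special campaign, one uniformly random bid of that family earns $y$. All other non-default bids earn zero. Revenues are deterministic.

On its first $z$ days with a positive budget $b$, candidate $i$ gives $\min\{1,b/|S|\}$ to each campaign and tries the bids of family $i$ in turn. Afterwards it plays optimally among these bids and the default. For the chosen family, $\rho_j=z$ is a guarantee. Hence $R^*([T])+N\sqrt T\le3MT/\gamma^2$.

Call the use of a non-default bid with a positive budget a *probe*, and order the probes by day and then by campaign. Until a probe earns something, the policy follows a fixed sequence of probes. Any fixed probe succeeds with probability
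$$\frac{\sigma}{NMz}\le\frac{2\gamma}{MT}.$$
Let $n=\lfloor MT/(4\gamma)\rfloor\ge MT/(8\gamma)$. With probability at least $1/2$, none of the first $n$ probes of the sequence succeeds.

On this event there are two cases. If the sequence has at least $n$ probes, they cost at least $n/2$. Otherwise no probe ever succeeds, and the special campaigns lose at least $\sigma T/2\ge n/2$. Hence $\mathbb E\,\mathcal R_T\ge n/4\ge MT/(32\gamma)$. ∎
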